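# OPTIMAL GROWTH EXPONENTS FOR SPATIO-TEMPORALLY SPARSE CONTROL OF SEMILINEAR PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box-constrained tracking problems for semilinear parabolic equations in dimension $n\le3$ are studied, with the $L^2(0,T;L^1(\Omega))$ norm as sparsity term and without a Tikhonov term. The second-order condition of Casas, Herzog and Wachsmuth gives quadratic growth of the objective in the linearized state. We determine how much growth is possible in the control. For a symmetric operator, regular data and a target as regular as a state, no nonzero stationary point has quadratic growth in the sparsity norm. The smallest possible exponent is $8(n+1)/(5n)$, and it is $2+4/(3n)$ if the target is missed at the final time. Both values are attained. In the $L^1$ norm, quadratic growth at such a point is possible only for $n=3$. In contrast, the two other sparsity functionals of these authors admit quadratic growth in their own norms. For nonzero bang-off-bang solutions that miss the target at the final time, the usual $L^2$ regularization error of order $\nu^{1/2}$ is impossible when $n\le2$.

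## 1. Introduction

This paper is concerned with the growth of the objective near solutions of the problems

$$(\mathrm P^i_\nu)\qquad \text{Minimize}\quad J_\nu(u)=\frac12\|y_u-y_d\|^2_{L^2(\Omega_T)}+\frac\nu2\|u\|^2_{L^2(\Omega_T)}+\mu\,j_i(u),\qquad u\in\mathbb K .$$

Here $\Omega_T=\Omega\times(0,T)$, $\mathbb K=\{u\in L^\infty(\Omega_T):\alpha\le u\le\beta\}$, $\nu\ge0$, and $y_u$ solves

$$\partial_ty+Ay+a(y)=u\ \text{ in }\Omega_T,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0, \tag{1.1}$$

with $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$. The sparsity term is one of the norms

$$j_1(u)=\|u\|_{L^1(\Omega_T)},\qquad j_2(u)=\|u\|_{L^2(0,T;L^1(\Omega))},\qquad j_3(u)=\|u\|_{L^1(\Omega;L^2(0,T))}.$$

They go back to [15], [3] and [10], respectively. Our subject is $j_2$, which produces a spatially sparse control whose support may move. The other two serve for comparison.

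The second-order theory of these problems is due to Casas, Herzog and Wachsmuth [4]. For $\nu>0$ their sufficient conditions give quadratic growth in $L^2(\Omega_T)$. For $(\mathrm P^2_0)$ they obtain ([4], Thm. 5.10)

$$J_0(u)\ge J_0(\bar u)+c\,\|z_{u-\bar u}\|^2_{L^2(\Omega_T)}\qquad\text{for } u\in\mathbb K,\ \|u-\bar u\|_{L^2(\Omega_T)}\le\varepsilon, \tag{1.2}$$

where $z_v$ is the linearized state. Smaller critical cones for $j_1$ were found in [5], and [1] revisits the theory by means of second subderivatives.

Estimate (1.2) gives no rate for the control. For bang-bang problems and for $j_1$, the usual remedy is to assume that the switching function lies within $h$ of its threshold only on a set of measure $O(h)$. Together with a second-order condition, this leads to quadratic growth in $L^1$ and to an $L^2$ regularization error of order $\nu^{1/2}$; see [6, 7, 13, 16]. In the opposite direction, growth is known to force a bang-bang structure [6, 8], and certain convergence rates imply measure conditions [7, 13]. To our knowledge, it has not been determined which growth exponents can occur for $j_2$.

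We show that the usual picture is wrong for this functional. We say that $\bar u\in\mathbb K$ has *growth of order $\kappa>0$ in $j_p$* if there are $c,\varepsilon>0$ with

$$J_0(u)\ge J_0(\bar u)+c\,j_p(u-\bar u)^\kappa\qquad\text{for } u\in\mathbb K,\ \|u-\bar u\|_{L^\infty(\Omega_T)}\le\varepsilon. \tag{1.3}$$

A smaller $\kappa$ is a stronger property. The table gives the infimum of $\kappa$ over all data satisfying Assumptions 1–3 below and all nonzero stationary points $\bar u$ of $(\mathrm P^2_0)$, with state $\bar y$.

| | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|
| growth in $j_2$ | $16/5$ | $12/5$ | $32/15$ |
| growth in $j_2$, if $\bar y(T)\ne y_d(T)$ | $10/3$ | $8/3$ | $22/9$ |
| growth in $j_1$ | $5/2$ | $2$, not attained | $2$ |

The other eight entries are attained by convex problems, with (1.3) valid on all of $\mathbb K$. The lower bounds require no hypothesis on the switching set. They imply that the usual measure condition is never satisfied at such a point when $n\le2$. For $(\mathrm P^1_0)$ and $(\mathrm P^3_0)$, the same class of data contains examples with quadratic growth in $j_1$ and $j_3$, respectively.

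The cause is a feature of the optimality system in [4]: for $j_2$, the switching threshold at time $t$ is proportional to $\|\bar u(t)\|_{L^1(\Omega)}$. The control therefore switches off exactly when the adjoint state vanishes, as it does at $t=T$. In the simplest situation, the support at time $T-s$ is a ball of volume of order $s$, across which the adjoint state varies only by $s^{1+2/n}$. Displacing this ball during the last $h$ units of time costs $h^{3+2/n}$ and moves the control by $h^{3/2}$ in $j_2$. This suggests the exponent $2+4/(3n)$.

For a general stationary point, the shape of the support is unknown. We therefore replace the displacement by the resolvent of $A$, a device used in [2] for the regularity of variational inequalities. Its effect on the control is bounded from below by the argument of Modica and Mortola [11].

Section 2 contains the assumptions and estimates for the adjoint state. The lower bounds are proved in Section 3. Section 4 gives matching sufficient conditions and examples. Section 5 treats the limit $\nu\searrow0$.

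## 2. Assumptions and preliminary results

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and set

$$\mathcal D=\{w\in H^1_0(\Omega):Aw\in L^\infty(\Omega)\},\qquad W(0,T)=L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega)).$$

The following assumptions are in force unless stated otherwise.

**Assumption 1.** $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded domain of class $C^{1,1}$. The coefficients $a_{ij}=a_{ji}$ are Lipschitz continuous and uniformly elliptic.

**Assumption 2.** We have $a\in C^3(\mathbb R)$, $\inf a'>-\infty$, $y_0\in\mathcal D$, $y_d\in L^\infty(\Omega_T)$, $\mu>0$ and $-\infty<\alpha<0<\beta<\infty$.

**Assumption 3.** We have $y_d\in W(0,T)$, $y_d(0)\in\mathcal D$ and $\partial_ty_d+Ay_d\in L^\infty(\Omega_T)$.

Assumption 3 holds for every $y_d\in C^2(\overline{\Omega_T})$ that vanishes on the lateral boundary. The target need not be reachable by a control in $\mathbb K$.

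Positive constants $c,C$ may depend on the data and on a fixed stationary point, but not on $t$, $\nu$ or a competitor $u$. We write $f\asymp g$ for $cg\le f\le Cg$, and put

$$b=\min\{-\alpha,\beta\},\qquad \ell(s)=\log(e+1/s).$$

The function $s\ell(s)$ is increasing, and $\int_0^s\ell\le2s\ell(s)$.

We recall some facts from [4], which need only Assumptions 1 and 2. The states $y_u$, $u\in\mathbb K$, are uniformly bounded. So are the adjoint states $\varphi_u\in W(0,T)$, defined by

$$-\partial_t\varphi_u+A\varphi_u=f_u:=y_u-y_d-a'(y_u)\varphi_u,\qquad\varphi_u(T)=0. \tag{2.1}$$

A control $\bar u_\nu\in\mathbb K$ with adjoint state $\bar\varphi_\nu$ is *stationary* if some $\bar\lambda\in\partial j_i(\bar u_\nu)$ satisfies

$$\int_{\Omega_T}(\bar\varphi_\nu+\nu\bar u_\nu+\mu\bar\lambda)(u-\bar u_\nu)\ge0\qquad\forall u\in\mathbb K .$$

Local minimizers are stationary ([4], Thm. 3.1). We omit the index $\nu$ when $\nu=0$.

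Let $i=2$, let $\bar u_\nu\ne0$ be stationary, and put $\bar\gamma_\nu(t)=\|\bar u_\nu(t)\|_1/j_2(\bar u_\nu)$. The subgradients of $j_2$ at $\bar u_\nu$ are the functions $\bar\lambda\in\bar\gamma_\nu\operatorname{Sign}(\bar u_\nu)$, where $\operatorname{Sign}(0)=[-1,1]$. By ([4], Prop. 3.4 and Cor. 3.6), almost everywhere

$$\nu=0:\qquad|\bar\varphi|<\mu\bar\gamma\Rightarrow\bar u=0,\qquad\bar\varphi>\mu\bar\gamma\Rightarrow\bar u=\alpha,\qquad\bar\varphi<-\mu\bar\gamma\Rightarrow\bar u=\beta, \tag{2.2}$$

$$\nu>0:\qquad\bar u_\nu=\operatorname{Proj}_{[\alpha,\beta]}\big(-\nu^{-1}\operatorname{sign}(\bar\varphi_\nu)(|\bar\varphi_\nu|-\mu\bar\gamma_\nu)_+\big). \tag{2.3}$$

In both cases $|\bar\varphi_\nu|\ge\mu\bar\gamma_\nu$ wherever $\bar u_\nu\neq0$. Since $f_u$ is bounded, it follows that

$$\mu\|\bar u_\nu(t)\|_1\le j_2(\bar u_\nu)\|\bar\varphi_\nu(t)\|_\infty\le Cj_2(\bar u_\nu)(T-t). \tag{2.4}$$

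For a stationary point $\bar u$ of $(\mathrm P^i_0)$, let $z_v\in W(0,T)$ solve $\partial_tz+Az+a'(\bar y)z=v$, $z(0)=0$. Define

$$\mathcal G(u)=\int_{\Omega_T}\bar\varphi\,(u-\bar u)+\mu\big(j_i(u)-j_i(\bar u)\big).$$

This function is convex and nonnegative on $\mathbb K$. Taylor's formula and ([4], (5.12), (5.14)) give

$$|J_0(u)-J_0(\bar u)-\mathcal G(u)|\le C\|z_{u-\bar u}\|^2_{L^2(\Omega_T)}\qquad\forall u\in\mathbb K. \tag{2.5}$$

If $a=0$, then $J_0(u)-J_0(\bar u)=\mathcal G(u)+\frac12\|z_{u-\bar u}\|^2_{L^2(\Omega_T)}$.

**Lemma 2.1.** *Let $\bar u\ne0$ be stationary for $(\mathrm P^2_0)$ and put $\bar\omega=\big||\bar\varphi|-\mu\bar\gamma\big|$. For all $u\in\mathbb K$,*

$$\mathcal G(u)\ge\int_{\Omega_T}\bar\omega\,|u-\bar u|+c\int_0^T\big(\|u(t)\|_1-j_2(u)\bar\gamma(t)\big)^2\,dt .$$

*Proof.* Put $m_u(t)=\|u(t)\|_1$. Since $\int_0^T\bar\gamma\,m_{\bar u}=j_2(\bar u)$, we have

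$$\mathcal G(u)=\int_{\Omega_T}\big[\bar\varphi(u-\bar u)+\mu\bar\gamma(|u|-|\bar u|)\big]+\mu\Big(j_2(u)-\int_0^T\bar\gamma\,m_u\Big).$$

The square bracket is nonnegative by the pointwise form of stationarity. In each of the three cases of (2.2) it is at least $\bar\omega|u-\bar u|$. For the second term, $\|\bar\gamma\|_{L^2(0,T)}=1$ yields

$$\|m_u-j_2(u)\bar\gamma\|_{L^2(0,T)}^2=2j_2(u)\Big(j_2(u)-\int_0^T\bar\gamma\,m_u\Big),$$

and $j_2$ is bounded on $\mathbb K$. $\square$

Let $E(\tau)=e^{-\tau A}$ be the Dirichlet semigroup. Both $E(\tau)$ and $(1+\tau A)^{-1}$ preserve positivity and are contractions in $L^1(\Omega)$ and $L^\infty(\Omega)$. The Gaussian bounds for the heat kernel and its time derivative ([12], Chap. 6) imply

$$\|E(\tau)w\|_\infty\le C\tau^{-n/2}\|w\|_1,\qquad\|AE(\tau)w\|_\infty\le C\tau^{-1}\|w\|_\infty. \tag{2.6}$$

By elliptic regularity ([9], Thm. 9.15 and Lem. 9.17), $\|w\|_{W^{2,2n}(\Omega)}\le C\|Aw\|_\infty$ on $\mathcal D$. The embedding into $C^{1,1/2}(\bar\Omega)$ and interpolation give $\|\nabla w\|_\infty\le C\|Aw\|_\infty^{2/3}\|w\|_\infty^{1/3}$. Hence

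$$\|\nabla w\|_\infty\le C\|Aw\|_\infty\quad(w\in\mathcal D),\qquad\|\nabla E(\tau)w\|_\infty\le C\tau^{-2/3}\|w\|_\infty\quad(w\in L^\infty(\Omega)). \tag{2.7}$$

**Lemma 2.2.** *For $v\in L^2(\Omega_T)$,*

$$\|z_v\|_{L^2(\Omega_T)}\le C\min\Big\{\|A^{-1}v\|_{L^2(\Omega_T)},\ \int_0^T\|A^{-1/2}v(t)\|_2\,dt\Big\}.$$

*Proof.* Let $z^0(t)=\int_0^tE(t-r)v(r)\,dr$. The difference $z_v-z^0$ solves the linearized equation with right-hand side $-a'(\bar y)z^0$, so it suffices to estimate $z^0$. Expand $v$ in eigenfunctions of $A$, with eigenvalues $\lambda_k$ and coefficients $v_k(t)$. By Young's inequality, the $L^2(0,T)$ norm of the $k$-th coefficient of $z^0$ is at most $\lambda_k^{-1}\|v_k\|_{L^2(0,T)}$ and at most $(2\lambda_k)^{-1/2}\|v_k\|_{L^1(0,T)}$. Sum the squares, using Minkowski's inequality in the second case. $\square$

**Lemma 2.3.** *For $u\in\mathbb K$ we have $y_u,\varphi_u\in C(\overline{\Omega_T})$ and $\varphi_u(t)\in\mathcal D$. The following estimates hold uniformly in $u$. If $\varphi_u(t_0)=0$ and $s=t_0-t>0$, then*

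$$\|A\varphi_u(t)\|_\infty\le Cs\ell(s),\qquad\big\|\varphi_u(t)-s\big(y_u(t_0)-y_d(t_0)\big)\big\|_\infty\le Cs^2\ell(s). \tag{2.8}$$

*For every $\eta\in(0,1/2)$ and $t\in[0,T]$,*

$$\|A\varphi_u(t)\|_\infty\le C_\eta\|\varphi_u(t)\|_\infty^\eta. \tag{2.9}$$

*Proof.* We omit the index $u$.

*Step I. Equations with bounded right-hand side.* Let $w\in W(0,T)$, $w(0)\in\mathcal D$ and $\partial_tw+Aw\in L^\infty(\Omega_T)$. Put $w^\tau(t)=E(\tau)w(t)$. Duhamel's formula, (2.6) and (2.7) give

$$\|Aw^\tau(t)\|_\infty\le C+C\int_0^T\frac{dr}{\tau+r}\le C\ell(\tau),\qquad\|\nabla w^\tau(t)\|_\infty\le C+C\int_0^Tr^{-2/3}dr\le C.$$

Integrating the first bound in $\tau$ yields $\|w^\tau(t)-w(t)\|_\infty\le C\tau\ell(\tau)$. Since $\|w(t+\tau)-w^\tau(t)\|_\infty\le C\tau$, also $\|w(t+\tau)-w(t)\|_\infty\le C\tau\ell(\tau)$. In particular, $w\in C(\overline{\Omega_T})$. These estimates apply to $y$, to $y_d$ and, after reversing time, to $\varphi$.

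*Step II. The right-hand side of (2.1).* Put $\tilde f^\tau=y^\tau-y_d^\tau-a'(y^\tau)\varphi^\tau$. By Step I and the product and chain rules, $\tilde f^\tau(t)\in\mathcal D$ and

$$\|A\tilde f^\tau(t)\|_\infty\le C\ell(\tau),\qquad\|f(t)-\tilde f^\tau(t)\|_\infty\le C\tau\ell(\tau).$$

Splitting $f=\tilde f^\tau+(f-\tilde f^\tau)$ and using (2.6), we obtain the first of the estimates

$$\|AE(\tau)f(t)\|_\infty\le C\ell(\tau),\qquad\|A^2E(\tau)f(t)\|_\infty\le C\frac{\ell(\tau)}\tau,\qquad\|E(\tau)f(t)-f(t)\|_\infty\le C\tau\ell(\tau). \tag{2.10}$$

The second follows from $A^2E(\tau)=(AE(\tau/2))^2$, and the third by integration. Step I also gives $\|f(t+\tau)-f(t)\|_\infty\le C\tau\ell(\tau)$.

*Step III. Conclusion.* If $\varphi(t_0)=0$, then

$$\varphi(t)=\int_0^sE(\sigma)f(t+\sigma)\,d\sigma\qquad\text{and}\qquad f(t_0)=y(t_0)-y_d(t_0).$$

Thus (2.8) follows from Step II. The choice $t_0=T$ is always possible. With it, (2.10) gives for any $\tau>0$

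$$\|A(1-E(\tau))\varphi(t)\|_\infty\le C\int_0^T\ell(\sigma)\min\{1,\tau/\sigma\}\,d\sigma\le C\tau\ell(\tau)^2.$$

Therefore $\|A\varphi(t)\|_\infty\le C\tau^{-1}\|\varphi(t)\|_\infty+C\tau\ell(\tau)^2$. If $\varphi(t)\neq0$, take $\tau=\|\varphi(t)\|_\infty^{1/2}$ to obtain (2.9). $\square$

The next estimate will remove the logarithm in some linear problems.

**Lemma 2.4.** *Let $a=0$ and $u_1,u_2\in\mathbb K$. Put $d(\sigma)=\|(u_1-u_2)(T-\sigma)\|_1$, extended by zero for $\sigma>T$. Then*

$$\|A(\varphi_{u_1}-\varphi_{u_2})(T-s)\|_\infty\le C\int_0^{2s}\min\Big\{1,\frac{d(\sigma)}{|s-\sigma|^{n/2}}\Big\}d\sigma+Cs\int_{2s}^\infty\frac{d(\sigma)}{\sigma^{1+n/2}}\,d\sigma .$$

*If $n=1$ and $d(\sigma)\le\epsilon\sigma$, the right-hand side is at most $C\epsilon s$.*

*Proof.* Inserting Duhamel's formula for the state into the one for the adjoint state gives

$$A(\varphi_{u_1}-\varphi_{u_2})(T-s)=\frac12\int_0^T\big[E(|s-\sigma|)-E(s+\sigma)\big](u_1-u_2)(T-\sigma)\,d\sigma .$$

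For $\sigma\le2s$, estimate the two terms separately, by contractivity or by (2.6). For $\sigma>2s$, the bracket equals $\int_{\sigma-s}^{\sigma+s}AE(\tau)\,d\tau$, whose norm from $L^1$ to $L^\infty$ is at most $Cs\sigma^{-1-n/2}$. The last assertion follows by integration. $\square$

## 3. Lower bounds for the growth exponent

In this section $\bar u\ne0$ is a stationary point of $(\mathrm P^2_0)$. We abbreviate

$$m(t)=\|\bar u(t)\|_1,\qquad M(t)=\|\bar\varphi(t)\|_\infty,\qquad\Lambda(t)=\|A\bar\varphi(t)\|_\infty .$$

**Theorem 3.1.** *Under Assumptions 1–3, the following statements hold.*

1. *If $\bar u$ has growth of order $\kappa$ in $j_2$, then $\kappa\ge\frac{8(n+1)}{5n}>2$. If in addition $\bar y(T)\ne y_d(T)$, then $\kappa\ge2+\frac4{3n}$.*
2. *If $\bar u$ has growth of order $\kappa$ in $j_1$, then $\kappa\ge5/2$ for $n=1$, $\kappa>2$ for $n=2$, and $\kappa\ge2$ for $n=3$.*

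For $p\in\{1,2\}$, $j_p$ is the norm of $L^p(0,T;L^1(\Omega))$. Apply (1.3) to $\bar u+\vartheta(u-\bar u)$ with $\vartheta=\min\{1,\varepsilon/(\beta-\alpha)\}$. By (2.5) and the convexity of $\mathcal G$, we get

$$j_p(u-\bar u)^\kappa\le C\big(\mathcal G(u)+\|z_{u-\bar u}\|^2_{L^2(\Omega_T)}\big)\qquad\forall u\in\mathbb K. \tag{3.1}$$

We derive the bounds on $\kappa$ from (3.1) alone. Four lemmas are needed.

**Lemma 3.2.** *We have $m(t)\asymp M(t)$ for almost all $t$.*

*Proof.* The bound $m\le CM$ is (2.4). For the converse, let $M(t)>0$. By (2.2), the set $S=\{|\bar\varphi(t)|>\mu\bar\gamma(t)\}$ has measure at most $m(t)/b$. Split $\bar\varphi(t)$ into its parts on and off $S$. Then (2.6) and (2.9) with $\eta=1/3$ give

$$M\le\|(1-E(\tau))\bar\varphi(t)\|_\infty+\|E(\tau)\bar\varphi(t)\|_\infty\le C\tau M^{1/3}+\mu\bar\gamma+C\tau^{-n/2}Mm .$$

Choose $\tau=cM^{2/3}$ so that the first term on the right equals $M/2$. Then $M\le C(1+M^{1-n/3})m\le Cm$, because $n\le3$. $\square$

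The next lemma adapts the oscillation argument of ([6], Thm. 2.1); see also [8].

**Lemma 3.3.** *If (3.1) holds, then $\bar u$ is bang-off-bang, that is, $\bar u\in\{\alpha,0,\beta\}$ almost everywhere.*

*Proof.* Otherwise $N=\{\operatorname{dist}(\bar u,\{\alpha,0,\beta\})\ge\epsilon\}$ has positive measure for some $\epsilon>0$. The controls

$$u_k=\bar u+\epsilon\,\mathbf 1_N\operatorname{sign}\sin(kx_1)$$

are feasible and converge weakly to $\bar u$, while $j_p(u_k-\bar u)$ is a positive constant. We have $|u_k|=|\bar u|+\operatorname{sign}(\bar u)(u_k-\bar u)$. Hence $\|u_k(t)\|_1\to m(t)$ for almost all $t$, and $\mathcal G(u_k)\to0$. Since $v\mapsto z_v$ is compact in $L^2(\Omega_T)$, this contradicts (3.1). $\square$

**Lemma 3.4.** *Let $u:\Omega\to\{\alpha,0,\beta\}$ be measurable and nonzero, and let $w\in H^1_0(\Omega)$. Then, with the convention $1/0=\infty$,*

$$\|w-u\|_2^2\ge c\min\Big\{\|u\|_1,\ \frac{\|u\|_1^{2-2/n}}{\|\nabla w\|_2^2}\Big\}.$$

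*Proof.* Put $U=\{u\ne0\}$ and $N=\{|w-u|>b/3\}$. Then $|U|\asymp\|u\|_1$ and $|N|\le C\|w-u\|_2^2$. This proves the claim if $|N|\ge|U|/2$.

Otherwise, consider $\zeta=\min\{1,(3|w|/b-1)_+\}\in H^1_0(\Omega)$. It equals $1$ on $U\setminus N$. Its gradient vanishes almost everywhere outside $\{b/3<|w|<2b/3\}\subset N$. The Sobolev inequality, with $n/(n-1)=\infty$ for $n=1$, gives

$$(|U|/2)^{1-1/n}\le\|\zeta\|_{n/(n-1)}\le C\|\nabla\zeta\|_1\le C|N|^{1/2}\|\nabla w\|_2 .\qquad\square$$

**Lemma 3.5.** *Let $\bar u$ be bang-off-bang. Let $I\subset(0,T)$ be measurable, and let $\delta$ be a measurable function with $0<\delta\le m$ on $I$. There is $u\in\mathbb K$ such that*

$$\|u(t)-\bar u(t)\|_1\ge c\,\delta(t)\quad\text{on }I,\qquad\mathcal G(u)\le\int_I\Lambda\,\delta^2m^{2/n-1}dt, \tag{3.2}$$

$$\|z_{u-\bar u}\|^2_{L^2(\Omega_T)}\le C\min\Big\{\int_I\delta^4m^{4/n-3}dt,\ \Big(\int_I\delta\,m^{1/n-1/2}dt\Big)^2\Big\}. \tag{3.3}$$

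*The constants do not depend on $I$ or $\delta$.*

*Proof.* For $t\in I$ set

$$\tau(t)=\delta(t)^2m(t)^{2/n-2},\qquad u(t)=(1+\tau(t)A)^{-1}\bar u(t),$$

and put $u(t)=\bar u(t)$ for $t\notin I$. Since $\alpha<0<\beta$, the maximum principle gives $u\in\mathbb K$. Moreover $\|u(t)\|_1\le m(t)$, so $j_2(u)\le j_2(\bar u)$.

Fix $t\in I$ and put $v=u(t)-\bar u(t)=-\tau Au(t)$. By symmetry of $A$,

$$\int_\Omega\bar\varphi(t)\,v=-\tau\int_\Omega A\bar\varphi(t)\,u(t)\le\tau\Lambda m .$$

This is the bound for $\mathcal G$. The spectral theorem gives

$$\|A^{-1}v\|_2^2\le\tau^2\|\bar u(t)\|_2^2\le C\tau^2m,\qquad\|A^{-1/2}v\|_2^2\le\tau\|\bar u(t)\|_2^2\le C\tau m .$$

Now (3.3) follows from Lemma 2.2.

Finally, let $d=\|v\|_1$. Then $\|v\|_2^2\le Cd$ and $c\tau\|\nabla u(t)\|_2^2\le-\int_\Omega v\,u(t)\le Cd$. Lemma 3.4 yields

$$d\ge c\min\{m,\ \tau m^{2-2/n}/d\}=c\min\{m,\ \delta^2/d\},$$

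and therefore $d\ge c\delta$. $\square$

*Proof of Theorem 3.1.* Assume (3.1). By Lemma 3.3, $\bar u$ is bang-off-bang. The function $M$ is continuous and $M(T)=0$. By Lemma 3.2 it does not vanish identically. Hence there are $0<s_0<t_0\le T$ with

$$M(t_0)=0,\qquad M>0\ \text{ on }[t_0-s_0,t_0).$$

If $\bar y(T)\ne y_d(T)$, then (2.8) allows us to take $t_0=T$, and we do so. Write $s=t_0-t$.

*Case I: $\bar y(t_0)\ne y_d(t_0)$.* By (2.8) and Lemma 3.2, $m\asymp s$ and $\Lambda\le Cs\ell(s)$ for small $s$. Apply Lemma 3.5 with $I=\{h<s<2h\}$ and $\delta=m$, using the second bound in (3.3). Then (3.1) gives

$$h^{\kappa(1+1/p)}\le Ch^{3+2/n}\ell(h)$$

for all small $h$. Consequently

$$\kappa\ge\frac{3+2/n}{1+1/p}. \tag{3.4}$$

*Case II: $\bar y(t_0)=y_d(t_0)$.* Now $0<m\le Cs^2\ell(s)$ for almost all $s\in(0,s_0)$. Fix $\eta\in(0,1/2)$ and put $I_h=\{t:h/2<m(t)\le h\}$.

We claim that $|I_h|\ge h^{1-\eta}$ for arbitrarily small $h$. If not, summing over $h,h/2,h/4,\dots$ gives $|\{0<m\le h\}|\le Ch^{1-\eta}$ for small $h$. Taking $h=Cs^2\ell(s)$, we would obtain $s\le C(s^2\ell(s))^{1-\eta}$, which fails as $s\to0$.

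For such $h$, choose $I\subset I_h$ with $|I|=h^{1-\eta}$, and take $\delta=m$. By (2.9) and Lemma 3.2, $\Lambda\le C_\eta h^\eta$ on $I$. Lemma 3.5 and (3.1) give

$$h^{\kappa(1+(1-\eta)/p)}\le C_\eta\big(h^{2+2/n}+h^{3-2\eta+2/n}\big)\le C_\eta h^{2+2/n}.$$

Letting first $h\to0$ and then $\eta\to1/2$, we find

$$\kappa\ge\frac{2+2/n}{1+1/(2p)}. \tag{3.5}$$

For $p=2$, the right-hand sides of (3.4) and (3.5) are $2+\frac4{3n}$ and $\frac{8(n+1)}{5n}$, and the first is the larger. This proves statement 1. For $p=n=1$ they are $5/2$ and $8/3$, which proves statement 2 for $n=1$.

It remains to treat $p=1$ and $n\in\{2,3\}$. The following argument applies in both cases. Fix $h\in(0,s_0)$ and put

$$I=\{h<s<s_0\},\qquad\delta=\frac{\epsilon}{s\ell(s)},\qquad Q_h=\int_h^{s_0}\frac{ds}{s\ell(s)} .$$

Since $m$ is bounded away from zero on $I$, we have $\delta\le m$ for small $\epsilon>0$. Lemma 3.5, now with the first bound in (3.3), together with (2.8) and (3.1) yields

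$$(\epsilon Q_h)^\kappa\le C\epsilon^2\int_I\frac{m^{2/n-1}}{s\ell(s)}\,dt+C_h\epsilon^4,$$

where $C$ is independent of $h$. Letting $\epsilon\to0$ shows $\kappa\ge2$. If $n=2$ and $\kappa=2$, the same limit gives $Q_h^2\le CQ_h$. This is impossible, because $Q_h\to\infty$ as $h\to0$. $\square$

**Corollary 3.6.** *Suppose that $|\{(x,t)\in\Omega_T:\bar\omega(x,t)\le h\}|\le Ch^\rho$ for all $h>0$ and some $\rho>0$. Then $\rho\le2/3$ if $n=1$, and $\rho<1$ if $n=2$.*

*Proof.* Let $V=j_1(u-\bar u)$. Lemma 2.1 gives $\mathcal G(u)\ge h(V-Ch^\rho)$. The choice $h=cV^{1/\rho}$ yields (3.1) with $p=1$ and $\kappa=1+1/\rho$. $\square$

When the target is missed at the final time, quadratic growth in $j_2$ fails under a much weaker hypothesis than Assumption 3. In particular, no boundary condition on $y_d$ is needed.

**Proposition 3.7.** *Replace Assumption 3 by $y_d\in C(\overline{\Omega_T})$. If $\bar y(T)\ne y_d(T)$, then $\bar u$ does not have growth of order $2$ in $j_2$.*

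*Proof.* Suppose (3.1) holds with $p=\kappa=2$. Lemma 3.3 does not use Assumption 3, so $\bar u$ is bang-off-bang. Put $s=T-t$, $g=\bar y(T)-y_d(T)$ and $G=\|g\|_\infty>0$.

By Step I of the proof of Lemma 2.3, $f_{\bar u}$ is continuous on $\overline{\Omega_T}$. Duhamel's formula gives $M\le(G+o(1))s$ and $\bar\varphi(t)/s\to g$ in $L^2(\Omega)$ as $s\to0$. By (2.4), the set $\{\bar u(t)\neq0\}$ has measure at most $Cs$. It contains $\{|\bar\varphi(t)|>\mu\bar\gamma(t)\}$, so $\mu\bar\gamma\ge Gs/2$ for small $s$. Thus $m\asymp s$.

Given $\epsilon>0$, choose $w\in L^\infty(\Omega)$ with $\|w\|_1=1$ and $\int_\Omega gw\le\epsilon-G$. Put $u(t)=m(t)w$ for $s<h$, and $u=\bar u$ otherwise. For small $h$, we have $u\in\mathbb K$ and $j_2(u)=j_2(\bar u)$. Moreover, for $s<h$,

$$\int_\Omega\bar\varphi(t)(u-\bar u)(t)\le2\epsilon sm,\qquad\|(u-\bar u)(t)\|_1\ge m-Cs\,m\|w\|_\infty\ge m/2 .$$

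The function $z_{u-\bar u}$ vanishes for $s>h$. For $s<h$ its $L^2(\Omega)$ norm is at most $C\int_0^h\sqrt\sigma\,d\sigma$. Hence (3.1) gives $h^3\le C(\epsilon h^3+h^4)$ with $C$ independent of $\epsilon$ and $h$, a contradiction. $\square$

## 4. Sufficient conditions for growth and examples

### 4.1. Problem $(\mathrm P^2_0)$

From now on $s=T-t$. In view of Corollary 3.6, we let the constant in the measure condition depend on time. Given $k\ge1$ and $\theta\ge0$, we require that for almost all $t$

$$m(t)\le Cs^k,\qquad|\{x\in\Omega:\bar\omega(x,t)\le h\}|\le Chs^{-\theta}\quad\text{for }0<h\le cs^{k+\theta}. \tag{H$_{k,\theta}$}$$

By (2.2), this condition implies that $\bar u$ is bang-off-bang.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Let $\bar u\ne0$ be a stationary point of $(\mathrm P^2_0)$ that satisfies (1.2) and $(\mathrm H_{k,\theta})$. Then, for all $u$ as in (1.2),*

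$$J_0(u)-J_0(\bar u)\ge c\,j_2(u-\bar u)^{2+\frac{2\theta}{2k+1}}. \tag{4.1}$$

*If $(k,\theta)=(1,2/n)$ and $V=j_1(u-\bar u)>0$, then also*

$$J_0(u)-J_0(\bar u)\ge c\begin{cases}V^{5/2}&\text{if }n=1,\\ V^2/\ell(V)&\text{if }n=2,\\ V^2&\text{if }n=3.\end{cases} \tag{4.2}$$

*If $a=0$, then (1.2) is automatic, the estimates hold on all of $\mathbb K$, and (4.1) holds in every dimension.*

*Proof.* By (1.2) and (2.5), $J_0(u)-J_0(\bar u)\ge c\,\mathcal G(u)$. For $a=0$ this holds on $\mathbb K$ with $c=1$. Put $d(t)=\|u(t)-\bar u(t)\|_1$. We first prove

$$\mathcal G(u)\ge c\int_0^Td^2\big(s^\theta+d^{\theta/k}\big)\,dt\qquad\forall u\in\mathbb K. \tag{4.3}$$

Choose $R$ such that $m+j_2(u)\bar\gamma\le Rs^k/2$ for all $u\in\mathbb K$.

*Case I: $d(t)>Rs^k$.* Then $\|u(t)\|_1-j_2(u)\bar\gamma\ge d-m-j_2(u)\bar\gamma\ge d/2$. The second integrand in Lemma 2.1 is therefore at least $d^2/4$. Since $s$ and $d$ are bounded, this dominates a multiple of the integrand in (4.3).

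*Case II: $0<d(t)\le Rs^k$.* For a small fixed $\epsilon>0$, the value $h=\epsilon ds^\theta$ is admissible in $(\mathrm H_{k,\theta})$, and

$$\int_\Omega\bar\omega\,|u-\bar u|\,dx\ge h\big(d-Chs^{-\theta}\big)\ge\frac\epsilon2d^2s^\theta .$$

Here $d^{\theta/k}\le Cs^\theta$. Together with Lemma 2.1, the two cases prove (4.3).

For $\sigma>0$ let $Z=\{t:s\le\sigma,\ d(t)\le\sigma^k\}$. Outside $Z$ we have $s^\theta+d^{\theta/k}\ge\max\{s,\sigma\}^\theta$. Let $u\ne\bar u$ and choose $\sigma$ by $\sigma^{2k+1}=\frac12\int_0^Td^2$. Then $Z$ carries at most half of $\int_0^Td^2$. Hence $\mathcal G(u)\ge c\,\sigma^{2k+1+\theta}$, which is (4.1).

For (4.2), choose instead $\sigma^2=V/2$. Then $\int_Zd\le V/2$, and the Cauchy–Schwarz inequality on the complement of $Z$ gives

$$V^2\le C\,\mathcal G(u)\int_0^T\max\{s,\sigma\}^{-2/n}\,ds .$$

The integral is at most $C/\sigma$, $C\ell(\sigma)$ and $C$ for $n=1,2,3$, respectively. $\square$

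Case I uses the curvature of $j_2$ that is expressed by the term $j_2''$ in [4]. Case II is the usual argument from a measure condition [6, 7], applied at a fixed time.

### 4.2. Attainment of the exponents

Let $\Omega$ be the ball of radius $2$ about the origin, and take

$$T=1,\qquad A=-\Delta,\qquad a=0,\qquad y_0=0,\qquad-\alpha=\beta=1. \tag{4.4}$$

Put $\phi(r)=(1-r^2)_+^5$ and $\Phi(x)=\phi(|x|)\in C^4_c(\Omega)$. For $k\ge1$ and $0\le q\le k/n$, define $\psi$ and $r(s)\in(0,1)$ by

$$\psi(x,t)=s^k\,\Phi(x/s^q),\qquad\frac{r(s)^n}{\phi(r(s))}=s^{k-nq}.$$

Then $r(s)\le r(1)<1$, and hence $r(s)\asymp s^{k/n-q}$. With $B_1$ the unit ball, set

$$\bar u=\mathbf 1_{\{|x|<s^qr(s)\}},\qquad\mu=\frac{j_2(\bar u)}{|B_1|},\qquad y_d=y_{\bar u}+\partial_s\psi-\Delta\psi. \tag{4.5}$$

**Lemma 4.2.** *Suppose that $y_d$ in (4.5) is bounded. Then $\bar u$ is the unique solution of $(\mathrm P^2_0)$, its adjoint state is $-\psi$, and $(\mathrm H_{k,\theta})$ holds with $\theta=2(k/n-q)$.*

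*Proof.* The definition of $y_d$ gives $\bar\varphi=-\psi$. Moreover

$$m=|B_1|s^{nq}r^n=|B_1|s^k\phi(r),\qquad\text{so}\qquad\mu\bar\gamma=s^k\phi(r).$$

Thus $m\le Cs^k$, and $\bar u$ is the indicator function of $\{\psi>\mu\bar\gamma\}$. It is stationary with $\bar\lambda=\min\{\psi/\mu,\bar\gamma\}$. The problem is strictly convex, so $\bar u$ is its unique solution.

Fix $\epsilon\in(0,1/2)$ with $(1+\epsilon)r(1)<1$. The function $\phi$ is nonincreasing, and $|\phi'|\ge cr$ on $[(1-\epsilon)r,(1+\epsilon)r]$. For $h\le cs^kr^2$, the set $\{\bar\omega(\cdot,t)\le h\}$ therefore lies in the shell where $\big||x|/s^q-r\big|\le Ch/(s^kr)\le\epsilon r$. Its measure is at most

$$Cs^{nq}r^{n-1}\frac h{s^kr}\le Chr^{-2}.$$

It remains to note that $r^2\asymp s^\theta$. $\square$

**Theorem 4.3.** *For each $n\in\{1,2,3\}$, the following choices in (4.5) satisfy Assumptions 1–3, and the stated growth holds on all of $\mathbb K$.*

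1. *For $(k,q)=(1,0)$, we have $\bar y(T)\ne y_d(T)$, growth of order $2+\frac4{3n}$ in $j_2$, and (4.2).*
2. *For $(k,q)=(2,1/2)$, we have growth of order $\frac{8(n+1)}{5n}$ in $j_2$.*

*Consequently, none of the bounds in Theorem 3.1 can be improved.*

*Proof.* We have $y_d(0)\in C^2_c(\Omega)$ and

$$\partial_ty_d-\Delta y_d=\bar u-\partial_s^2\psi+\Delta^2\psi .$$

In the first case the right-hand side is $\bar u+s\Delta^2\Phi$, and $y_d(T)-\bar y(T)=\Phi$. In the second case $\partial_s^2\psi$ and $\Delta^2\psi$ are bounded functions of $x/\sqrt s$. So Assumption 3 holds. Apply Theorem 4.1 with $(k,\theta)=(1,2/n)$ and $(k,\theta)=(2,4/n-1)$, respectively. For $n=2$, (4.2) gives growth in $j_1$ of every order $\kappa>2$. $\square$

**Remark 4.4.** For $n\ge2$, the choice $(k,q)=(n/2,1/2)$ gives $\theta=0$, hence quadratic growth in $j_2$. The target is bounded for $n=2$ and continuous for $n=3$. So Assumption 3 cannot simply be dropped from Theorem 3.1. For $n=4$ the target satisfies Assumption 3. So quadratic growth is excluded for $n\le3$, but not for $n=4$.

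The targets in (4.5) were constructed from the solution. In one dimension, the exponents also occur for a target prescribed in advance.

**Example 4.5.** Take $\Omega=(-\pi/2,\pi/2)$, the data (4.4), and $y_d=\cos x$. Put $\chi(s)=1-e^{-s}$ and $\mu_0=\|\chi\|_{L^2(0,1)}$. *For all $\mu<\mu_0$ close enough to $\mu_0$, the optimal orders of growth at the solution of $(\mathrm P^2_0)$ are $10/3$ in $j_2$ and $5/2$ in $j_1$.*

Indeed, the adjoint state of the zero control is $-\chi(s)\cos x$. Its norm in $L^2(0,T;L^\infty(\Omega))$ is $\mu_0$, so $\bar u\ne0$ for $\mu<\mu_0$. The inequality $J_0(\bar u)\le J_0(0)$ gives

$$\int_{\Omega_T}\chi(s)(1-\cos x)|\bar u|\le(\mu_0-\mu)\,j_2(\bar u).$$

Hence $j_2(\bar u)\to0$ as $\mu\nearrow\mu_0$. By (2.4), $m(t)\le Cj_2(\bar u)s$, with $C$ independent of $\mu\ge\mu_0/2$. By Lemma 2.4, the functions $w_t=-\bar\varphi(t)/\chi(s)$ converge to $\cos x$ in $W^{2,\infty}(\Omega)$, uniformly in $t$.

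Fix $\mu$ close to $\mu_0$. Then $|w_t|<3/4$ outside $(-1,1)$, while $w_t>0$ and $1/2\le-w_t''\le2$ on $(-1,1)$. The threshold $\mu\bar\gamma/\chi$ exceeds $7/8$, because the set where $|w_t|$ lies above it has measure at most $m(t)$, which is uniformly small.

Thus $\bar u(t)$ is the indicator function of an interval around the maximum point of $w_t$. Its length is $m(t)\asymp s$ by Lemma 3.2. The bounds on $w_t''$ show that both endpoints are at distance $\asymp s$ from the maximum point. Hence $|\partial_x\bar\varphi|\ge cs^2$ within distance $cs$ of the endpoints, which gives $(\mathrm H_{1,2})$. Finally, $\Lambda\le Cs$ and $M\asymp s$, and the latter implies $\bar y(T)\ne y_d(T)$ by (2.8). Theorems 3.1 and 4.1 now prove the claim.

### 4.3. Problems $(\mathrm P^1_0)$ and $(\mathrm P^3_0)$

The obstruction of Section 3 is particular to $j_2$. For $j_1$, the next result is an instance of the known argument from the measure condition [13, 16].

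**Proposition 4.6.** *Let $i\in\{1,3\}$ and $1\le n\le3$. There are data satisfying Assumptions 1–3 for which the solution $\bar u$ of $(\mathrm P^i_0)$ is nonzero, vanishes near $\partial\Omega$, satisfies $\bar y(T)\ne y_d(T)$, and*

$$J_0(u)\ge J_0(\bar u)+c\,j_i(u-\bar u)^2\qquad\forall u\in\mathbb K .$$

*Proof.* Take the ball of radius $2$, the data (4.4), $\psi=s\Phi(x)$ and $\mu=1/4$. Once $\bar u$ is chosen, define $y_d$ as in (4.5). Then $\bar\varphi=-\psi$ and, as in Theorem 4.3, Assumption 3 holds and $\bar y(T)\ne y_d(T)$. It suffices to prove $\mathcal G(u)\ge c\,j_i(v)^2$, where $v=u-\bar u$.

*Case I: $i=1$.* Take $\bar u=\mathbf 1_{\{\psi>\mu\}}$. Then $\mathcal G(u)\ge\int_{\Omega_T}|\psi-\mu||v|$. For $h\le\mu/2$ we have $\partial_s\psi\ge\mu/2$ on $\{|\psi-\mu|\le h\}$, so this set has measure at most $Ch$. Hence $\mathcal G(u)\ge h(j_1(v)-Ch)$. Take $h=c\,j_1(v)$.

*Case II: $i=3$.* Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$ at a fixed $x$. Put

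$$g(x)=\|\psi(x)\|-\mu=\Phi(x)/\sqrt3-\mu .$$

Zero is a regular value of $g$. So $|\{|g|\le h\}|\le Ch$, and $|g|^{-1/2}\in L^1(\Omega)$. We have $\mathcal G(u)=\int_\Omega\mathcal G_x\,dx$ with $\mathcal G_x=-\langle\psi,v\rangle+\mu(\|u\|-\|\bar u\|)$.

Where $g\le0$, put $\bar u=0$. There $\mathcal G_x\ge|g|\,\|v\|$.

Where $g>0$, choose $l=l(x)\in(0,1)$ with $\|\Phi(x)\min\{s,1-l\}\|=\mu$, and put

$$\bar u=\min\Big\{\frac s{1-l},1\Big\},\qquad\bar\lambda=\frac{\bar u}{\|\bar u\|},\qquad\xi=\psi-\mu\bar\lambda=\Phi(x)(s-1+l)_+ .$$

Since $\bar u=1$ where $\xi>0$, we have

$$\mathcal G_x=\mu\big(\|u\|-\langle\bar\lambda,u\rangle\big)+\int_0^1\xi|v|\,ds .$$

Write $v=\zeta\bar u+w$ with $\zeta\in\mathbb R$ and $w\perp\bar u$. Then

$$\|w\|^2=\|u\|^2-\langle\bar\lambda,u\rangle^2\le C\mathcal G_x,\qquad|\zeta|\int_0^1\xi\le\mathcal G_x+\|\xi\|\,\|w\| .$$

Furthermore, $2\mu g\le\|\psi\|^2-\mu^2\le2\int_0^1\xi=\Phi(x)l^2$. This gives $\int_0^1\xi\ge\mu g$ and $\|\xi\|/\int_0^1\xi=2/\sqrt{3l}\le Cg^{-1/4}$.

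For almost all $x\in\Omega$ we have thus shown

$$\|v(x)\|\le C\big(|g|^{-1}\mathcal G_x+|g|^{-1/4}\mathcal G_x^{1/2}\big).$$

Integrate this over $\{|g|>h\}$, and use $\|v(x)\|\le2$ elsewhere. By the Cauchy–Schwarz inequality,

$$j_3(v)\le C\big(h+h^{-1}\mathcal G(u)+\mathcal G(u)^{1/2}\big)\qquad\forall h>0.$$

Minimizing over $h$ finishes the proof. $\square$

## 5. The regularization error

We finally show that the loss of growth in $j_1$ slows the convergence of $(\mathrm P^2_\nu)$ to $(\mathrm P^2_0)$. Define

$$\underline e_n(\nu)=\begin{cases}(\nu/\ell(\nu))^{2/3}&n=1,\\ \nu\log\ell(\nu)&n=2,\\ \nu&n=3,\end{cases}\qquad\qquad e_n(\nu)=\begin{cases}\nu^{2/3}&n=1,\\ \nu\,\ell(\nu)&n=2,\\ \nu&n=3.\end{cases}$$

**Theorem 5.1.** *Let Assumptions 1–3 hold. Let $\bar u\ne0$ be a bang-off-bang stationary point of $(\mathrm P^2_0)$ with $\bar y(T)\ne y_d(T)$. The following statements hold for all small $\nu>0$.*

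1. *Every stationary point $\bar u_\nu$ of $(\mathrm P^2_\nu)$ satisfies $\|\bar u_\nu-\bar u\|^2_{L^2(\Omega_T)}\ge c\,\underline e_n(\nu)$.*
2. *If (1.2) and $(\mathrm H_{1,2/n})$ hold, then $(\mathrm P^2_\nu)$ has local solutions with $\|\bar u_\nu-\bar u\|_{L^1(\Omega_T)}\le Ce_n(\nu)$.*
3. *If $a=0$, $(\mathrm H_{1,2/n})$ holds and $\Lambda(t)\le Cs$, then the solution of $(\mathrm P^2_\nu)$ satisfies*
$$\|\bar u_\nu-\bar u\|^2_{L^2(\Omega_T)}\asymp\|\bar u_\nu-\bar u\|_{L^1(\Omega_T)}\asymp e_n(\nu).$$

*The hypotheses of statement 3 hold in Theorem 4.3(1) and in Example 4.5.*

*Proof.* *Step I. The lower bound.* By (2.8) and Lemma 3.2, $m\asymp s$ on some interval $0<s<s_0$. Put $\Lambda_\nu(t)=\|A\bar\varphi_\nu(t)\|_\infty$.

If $\bar u_\nu\ne0$, then (2.3) shows that $\bar u_\nu(t)\in H^1_0(\Omega)$. At almost every point its gradient is either $0$ or $-\nu^{-1}\nabla\bar\varphi_\nu(t)$. With (2.4), this gives

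$$c\nu\|\nabla\bar u_\nu(t)\|_2^2\le-\int_\Omega A\bar\varphi_\nu(t)\,\bar u_\nu(t)\le Cs\,\Lambda_\nu(t).$$

The resulting gradient bound is trivial if $\bar u_\nu=0$. Lemma 3.4 now yields

$$\|\bar u_\nu-\bar u\|^2_{L^2(\Omega_T)}\ge c\int_0^{s_0}\min\Big\{s,\ \frac{\nu\,s^{1-2/n}}{\Lambda_\nu(T-s)}\Big\}\,ds. \tag{5.1}$$

By (2.8), $\Lambda_\nu\le Cs\ell(s)$ uniformly in $\nu$. For $n=1$, restrict the integral to $(h,2h)$ with $h=(\nu/\ell(\nu))^{1/3}$, where the integrand is at least $ch$. For $n=2$, restrict it to $(\sqrt\nu,s_0)$, where the integrand is at least $c\nu/(s\ell(s))$. For $n=3$, use $(s_0/2,s_0)$. This proves statement 1.

*Step II. The upper bound.* Let $\bar u_\nu$ minimize $J_\nu$ over the set of controls in (1.2), and put $V=j_1(\bar u_\nu-\bar u)$. Then

$$J_0(\bar u_\nu)-J_0(\bar u)\le\frac\nu2\big(\|\bar u\|^2_{L^2(\Omega_T)}-\|\bar u_\nu\|^2_{L^2(\Omega_T)}\big)\le C\nu V .$$

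By (4.2), $V\le Ce_n(\nu)$. For $n=2$ this uses $\ell(V)\le\ell(\nu)$ when $V\ge\nu$. Moreover,

$$\|\bar u_\nu-\bar u\|^2_{L^2(\Omega_T)}\le(\beta-\alpha)V. \tag{5.2}$$

So the ball constraint is inactive for small $\nu$, and $\bar u_\nu$ is a local solution. If $a=0$, it is the unique solution.

*Step III. The exact order.* By (5.2) and Step II, it remains to bound the right-hand side of (5.1) from below by $c\,e_n(\nu)$. For $n=3$ this was done in Step I.

For $n=1$, (2.4) and Lemma 2.4 give $\Lambda_\nu\le\Lambda+Cs\le Cs$. The integrand in (5.1) is then at least $cs$ for $s<\nu^{1/3}$.

For $n=2$, Lemma 2.4 gives $\Lambda_\nu\le Cs(1+V/s^2)$. By Step II, this is at most $Cs$ for $s\ge\nu^{1/3}$. The integrand is then at least $c\nu/s$ on $(\nu^{1/3},s_0)$. In both cases, integration proves the claim. $\square$

Thus, for the stationary points in Theorem 5.1, the $L^2$ error is never $O(\nu^{1/2})$ when $n\le2$. For $n=1$, the best possible order is $\nu^{1/3}$, up to a logarithmic factor.

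The exponents of Theorem 3.1 are optimal in the class of targets defined by Assumption 3. Example 4.5 attains $10/3$ and $5/2$ with an analytic target. We have not determined whether the remaining values change when only infinitely differentiable targets are admitted.
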